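# Agnostic Learning of Polynomial Thresholds in Permutation-Invariant Domains with Large Integer Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a degree $d$ and a dimension $r$, and let $X=\{1,\dots,B\}^r$. We show that functions of $k$ degree-$d$ polynomial threshold functions on $X^n$ can be agnostically learned under every permutation-invariant distribution in time $(nB)^{\mathrm{poly}(k/\epsilon)}$. For fixed $k$ and $\epsilon$, this is polynomial time on integer alphabets of polynomial size. The learner does not need to know the distribution.

Wimmer's algorithm for permutation-invariant distributions treats each orbit of the symmetric group separately, and here there can be exponentially many orbits. Our main tool is a summary of an orbit that, for fixed $\epsilon$, has $O(\log nB)$ bits. For all but an $\epsilon$ fraction of the permutations of the orbit, the sign of a given polynomial can be recovered from the permutation, the summary, and a constant number of table lookups.

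*Key words:* learning theory, exchangeability, polynomial threshold functions, symmetric group

## 1. INTRODUCTION

Throughout, $d,r\ge1$ are constants, $B\ge2$, and $X=\{1,\dots,B\}^r$. This article makes three contributions:

- It summarizes every orbit of $S_n$ on $X^n$ in logarithmically many bits. Given a random permutation of the orbit, a degree-$d$ threshold can then be evaluated, with any fixed error probability, from a constant number of further lookups.
- It gives one explicit feature space, of dimension $\mathrm{poly}(n,B)$ for fixed accuracy, that approximates all such thresholds on all orbits.
- It uses these features to agnostically learn such thresholds under every permutation-invariant distribution, in time $\mathrm{poly}(n,B)$ for fixed accuracy.

We call the elements of $X$ *letters*. For $x\in X^n$ and $\sigma\in S_n$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. A distribution is *permutation invariant* if $x_\sigma$ has the same law as $x$ for every $\sigma$. Examples include samples without replacement, and mixtures of i.i.d. distributions with any number of components.

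Wimmer [2016] began the study of agnostic learning under this assumption. His stated motivation was classification over $X^n$ with $|X|=\mathrm{poly}(n)$. His algorithm learns halfspaces in time $n^{O(1/\epsilon^4+|X|)}$, a bound that is polynomial only for alphabets of constant size. The term $|X|$ arises because the algorithm keeps one bin of examples for each orbit. On a large alphabet, no two examples need share an orbit.

We make different orbits share a bin. The algorithm is as follows.

1. From the multiset of letters in an example $x$, compute a canonical ordering $a$, a short *type*, and a *table* of $O(n)$ entries.
2. Choose $\sigma$ uniformly among the permutations with $x=a_\sigma$.
3. Form the indicator features that specify the type, a few table entries, and a few values of $\sigma$.
4. Run $L_1$ regression on these features, and threshold the result.

**Definition 1.1.** A *degree-$d$ polynomial threshold function* (PTF) on $X^n$ is $\mathrm{sgn}(p)$, where $p$ is a real polynomial of total degree at most $d$ in the $rn$ coordinates, and $\mathrm{sgn}(0)=1$. The class $\mathcal C_k$ consists of all Boolean functions of $k$ such PTFs.

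The coefficients of $p$ are unrestricted. By adding a small positive constant, we always assume that $p$ has no zero on $X^n$.

### 1.1. The Learning Framework

The learner receives independent labeled examples from an unknown distribution on $X^n\times\{-1,1\}$ with marginal $\mathcal D$ on $X^n$. Let $\mathrm{err}(h)$ be the probability that $h$ mislabels an example. We *agnostically learn* $\mathcal C$ under $\mathcal D$ if, however the labels are distributed, the output $h$ satisfies
$$\mathbf E[\mathrm{err}(h)]\le\inf_{f\in\mathcal C}\mathrm{err}(f)+\epsilon .$$
We take $0<\epsilon\le1/2$. Constants in $O(\cdot)$, and the degrees of polynomials written $\mathrm{poly}(\cdot)$, may depend on $d$ and $r$.

## 2. ALGORITHMS FOR LEARNING

Kalai et al. [2008] reduced agnostic learning to $L_1$ approximation. Their argument applies to arbitrary features, as recorded by Feldman and Kothari [2015].

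**Theorem 2.1** (Kalai et al. [2008]). *Given $N$ Boolean features whose span contains the constants, $L_1$ regression followed by thresholding takes $\mathrm{poly}(N,1/\epsilon)$ time and examples. For every Boolean $f$ and every $P$ in the span, its output satisfies $\mathbf E[\mathrm{err}(h)]\le\mathrm{err}(f)+\frac12\mathbf E|f-P|+\epsilon$.*

For PTFs on the uniform hypercube, good approximations follow from the sensitivity bounds of Diakonikolas, Raghavendra, Servedio, and Tan [2014], Harsha et al. [2014], and Kane [2014]. Blais et al. [2010] extended the noise sensitivity method to product distributions and to mixtures of a limited number of them. Harms and Yoshida [2022] learn PTFs under unknown product distributions on $\mathbb R^n$. Chandrasekaran et al. [2026] obtain low-degree approximations under dependent distributions that satisfy a decay condition.

Low-degree polynomials do not suffice for permutation-invariant distributions. Feldman and Kothari [2015] showed that even a disjunction can need degree $\Omega(\sqrt n)$. Both they and Wimmer [2016] therefore use a separate polynomial on each orbit. This approach extends to PTFs, but it pays for all $\binom{n+|X|-1}{n}$ orbits. We keep Wimmer's analysis within an orbit. Our work concerns how the approximation varies from one orbit to another.

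## 3. OVERVIEW OF RESULTS

Our main result is the following.

**Theorem 3.1.** *For constants $d$ and $r$, there is an algorithm that agnostically learns $\mathcal C_k$ under every permutation-invariant distribution on $(\{1,\dots,B\}^r)^n$, using $(nB)^{\mathrm{poly}(k/\epsilon)}$ time and examples.*

It follows from a statement that involves no distribution on orbits.

**Theorem 3.2.** *There are $R=\mathrm{poly}(1/\epsilon)$ and a deterministic $\mathrm{poly}(n,B,1/\epsilon)$-time algorithm that maps each multiset of $n$ letters to an ordering $a\in X^n$, a type $T$, and a table $u$ of $O(n)$ entries, with the following properties.*

1. *At most $(nB)^R$ types occur, and at most $(nB)^R$ values occur in the tables.*
2. *For each polynomial $p$ of degree at most $d$, each type $T$, and each $\sigma\in S_n$, there is a decision tree $\mathcal T_{p,T,\sigma}$ that reads at most $R$ table entries. For every multiset, these trees satisfy*
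$$\Pr_\sigma\big[\mathcal T_{p,T,\sigma}(u)\ne\mathrm{sgn}\,p(a_\sigma)\big]\le\epsilon .$$

We also obtain a guarantee with no assumption on the distribution. Write $f^\pi(x)=f(x_\pi)$.

**Theorem 3.3.** *There is an algorithm running in time $(nB)^{\mathrm{poly}(k/\epsilon)}$ with the following property. For every distribution on $X^n$ and every $f\in\mathcal C_k$, all but an $\epsilon$ fraction of $\pi\in S_n$ satisfy $\mathbf E[\mathrm{err}(h)]\le\mathrm{err}(f^\pi)+\epsilon$ for every distribution of labels.*

These results concern letters that are bounded integer vectors of constant dimension. We do not treat real letters of unlimited precision, and we do not optimize the exponent. Wimmer's halfspaces allow an arbitrary weight for each position and letter. Proposition 7.2 shows that polynomial time is unlikely for that class on large alphabets.

To prove Theorem 3.2, we round the orbit. Rounding the letters themselves fails, because $p$ may contain a huge multiple of $\sum_i x_i^2-c$. We instead round the moments of small groups of letters and pass the errors to neighboring groups, so that all power sums of degree at most $d$ are conserved (Section 5). A local change that conserves these sums equals a small signed combination of permutations of a few letters. This lets us apply anticoncentration on product spaces, and shows that only a few rounding errors matter (Section 6). Section 7 gives the applications to learning.

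## 4. PRELIMINARIES

### 4.1. The Symmetric Group

Let $\Pi_t$ be the orthogonal projection of $L^2(S_n)$ onto the span of products of at most $t$ indicators $\mathbf 1[\sigma(i)=j]$. For $g:S_n\to\{-1,1\}$, Wimmer defines $\mathrm{NS}_\delta(g)=\Pr[g(\sigma)\ne g(\psi\sigma)]$. Here $\sigma$ is uniform, and $\psi$ uniformly permutes a random set that contains each point independently with probability $\delta$. His Theorem 6.9 gives
$$\|g-\Pi_{10t}g\|_2^2\le 11\,\mathrm{NS}_{1/t}(g). \tag{1}$$

**Lemma 4.1.** *Let $f\in\mathcal C_k$, $a\in X^n$, and $g(\sigma)=f(a_\sigma)$. Then $\|g-\Pi_{10t}g\|_2^2=O(kt^{-1/3})$.*

*Proof.* We use the argument of Wimmer's Lemma 5.5. By (1) and a union bound, it suffices to bound the noise sensitivity when $k=1$. Put each point of $[n]$ in one of $t$ parts at random, and let $\psi_i$ uniformly permute part $i$. For $b\in\{0,1\}^t$, let $\psi_b=\prod_i\psi_i^{b_i}$.

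Each letter of $a_{\psi_b\sigma}$ depends on one bit of $b$, so $b\mapsto g(\psi_b\sigma)$ is a degree-$d$ PTF. Its expected total influence is $t\,\mathrm{NS}_{1/t}(g)$. Kane [2014] bounds the total influence of a degree-$d$ PTF on $t\ge2$ bits by $\sqrt t\,(\log 2t)^{O(1)}$, which is $O(t^{2/3})$. ∎

### 4.2. Product Spaces

Consider a finite product of uniform probability spaces, each with at most $K$ points. In our application, $K$ depends only on $d$ and $r$.

Let $E_b$ average over coordinate $b$. Set $L_b=1-E_b$, $L_W=\prod_{b\in W}L_b$, and $\mathrm{Inf}_b(g)=\|L_bg\|_2^2$. A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. For such $g$, the orthogonal (Efron–Stein) decomposition gives
$$\sum_b\mathrm{Inf}_b(g)\le d\|g\|_2^2,\qquad\sum_W\|L_Wg\|_2^2\le2^d\|g\|_2^2 .$$

**Theorem 4.2.** *There are $H,c>0$, depending only on $K$ and $d$, such that every $g$ of degree at most $d$ with $\|g\|_2=1$ satisfies the following.*

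1. $\mathbf E[g^4]\le H$.
2. *If every influence of $g$ is at most $\theta$, then $\Pr[|g|\le\theta]\le H\theta^c$.*

Part 1 is hypercontractivity [O'Donnell 2014, Chapter 10]. When $\mathrm{Var}(g)\ge\sqrt\theta$, part 2 follows from the invariance principle of Mossel et al. [2010] and the inequality of Carbery and Wright [2001]. For smaller variance it follows from Chebyshev's inequality.

### 4.3. Charges

Let $D=\binom{r+d}{d}$, and let $\phi(\xi)=(\xi^\alpha)_{|\alpha|\le d}\in\mathbb Z^D$ list the monomials of a letter $\xi$. The coordinate $\alpha=0$ of a vector is its *mass*. The *charge* of a tuple of letters is $\sum_i\phi(\xi_i)$.

We call the positions of the ordering $a$ *slots*. A *functional* on a set $I$ of slots is a real linear map on the polynomials of degree at most $d$ in the letters $(y_i)_{i\in I}$. We write $\delta_\xi$ for evaluation at $\xi$. Tensor products of functionals on disjoint sets of slots are defined monomial by monomial.

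A functional $\ell$ *has charge $z$* if $\ell(1)=1$ and
$$\ell\Big(g\sum_{i\in I}y_i^\alpha\Big)=z_\alpha\,\ell(g)\qquad\text{whenever }\deg g+|\alpha|\le d .$$
An evaluation has the charge of its tuple, and charges add under tensor products.

For a set $A$ of letters, two functionals are *$(\eta,A)$-close* if their difference is integration against a signed measure on $A^I$ of $\ell_1$ norm at most $\eta$.

The next lemma extends sampling without replacement to signed populations.

**Lemma 4.3.** *For each $z\in\mathrm{span}\,\phi(X)$ of mass $d$, there is a functional $V_z$ on $d$ slots with the following properties.*

1. *$V_z$ has charge $z$.*
2. *If $z$ is the charge of $\xi\in X^d$, then $V_z$ is the average of the evaluations at the $d!$ orderings of $\xi$.*
3. *Suppose $z$ is the charge of $\xi\in A^d$, and $z'=z+\sum_{t\in A}c_t\phi(t)$ has mass $d$, with $\sum|c_t|\le\eta\le1$. Then $V_z$ and $V_{z'}$ are $(O(\eta),A)$-close.*

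*Proof.* Choose a signed measure $\mu$ on $X$ with $\sum_t\mu(t)\phi(t)=z$. Define
$$\mu^{(i)}(t_1,\dots,t_i)=\prod_{l=1}^i\big(\mu-\delta_{t_1}-\dots-\delta_{t_{l-1}}\big)(t_l),\qquad V_z=\mu^{(d)}/d!\,.$$
This is a product of one falling factorial for each distinct letter, so it is symmetric. For a polynomial $g$ in the first $i$ letters,
$$\mu^{(i+1)}(g\,y_{i+1}^\alpha)=\mu^{(i)}\Big(g\cdot\Big(z_\alpha-\sum_{l\le i}y_l^\alpha\Big)\Big). \tag{2}$$
By induction, the values of $V_z$ in degree at most $d$ depend only on $z$. Taking $\alpha=0$ shows that $V_z(1)=1$, and that $\mu^{(d)}$ has marginal $\mu^{(d-1)}$.

Suppose $|\alpha|\ge1$. A monomial $g$ of degree at most $d-|\alpha|$ omits some letter, which by symmetry we may take to be the last. Then (2) with $i=d-1$ proves part 1.

For part 2, take $\mu=\sum_i\delta_{\xi_i}$. For part 3, add $\sum_tc_t\delta_t$ to this $\mu$ and change the $d$ factors one at a time. Each factor has $\ell_1$ norm at most $2d$ and changes by at most $\eta$. ∎

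## 5. ROUNDING AN ORBIT

Let $\Gamma=\mathrm{poly}(1/\epsilon)$ be a large integer, to be fixed in Section 6.3. Set
$$\gamma=1/\Gamma,\qquad Z=(7D\Gamma)^D,\qquad \Lambda=\max(2dZ,\;1440\,d^3D).$$
If $n<2\Lambda$, we let the type be the sorted multiset, and Theorem 3.2 is immediate. Otherwise, let $m$ be the largest integer with $\Lambda2^{m+1}\le n$. All choices below are made by fixed deterministic rules.

### 5.1. Batches and Frames

A *frame* is a tuple $\beta$ of letters whose images under $\phi$ are linearly independent. Let $|z|_\beta$ be the $\ell_1$ norm of the coordinates of $z$ in the basis $\phi(\beta)$, or $\infty$ if $z$ is outside its span.

A *spanner* of a multiset $A$ is a frame drawn from $A$ in which every $\phi(\xi)$ with $\xi\in A$ has coordinates in $[-1,1]$. By Cramer's rule, a basis of maximum volume is a spanner; see Awerbuch and Kleinberg [2008]. We can find one by exhaustive search.

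Repeatedly remove a spanner from the multiset until nothing remains. We call the removed spanners *batches*, and list the letters batch by batch. Similar peeling is used for coresets [Varadarajan and Xiao 2012].

Suppose $\xi$ and $o$ are listed after a batch $\beta$, and fix $t_0\in\beta$. Since $\phi(\xi)-\phi(o)$ has mass zero,
$$\phi(\xi)-\phi(o)=\sum_{t\in\beta}c_t\big(\phi(t)-\phi(t_0)\big),\qquad|c_t|\le2. \tag{3}$$

For each *level* $0\le j\le m$, let $A_j$ consist of the list entries after the first $\Lambda2^j$. Define
$$\|z\|_j=\min\Big\{\sum|c_t|:\ z=\sum_{t\in A_j}c_t\phi(t)\Big\}.$$
Since $A_{j+1}\subseteq A_j$, we have $\|z\|_j\le\|z\|_{j+1}$.

Call two frames *similar* if their norms agree within a factor of 2. Fix a maximal family of pairwise dissimilar frames, independently of the multiset. There are only $B^{O(1)}$ frames, so this family can be built greedily. Let $\beta_j$ be a member similar to a spanner of $A_j$. Then
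$$\tfrac12\|z\|_j\le|z|_{\beta_j}\le2D\|z\|_j. \tag{4}$$

For $z\in\mathrm{span}\,\phi(A_j)$ of integer mass, define $[z]_j$ as follows. Round each $\beta_j$-coordinate except the first to the nearest multiple of $\gamma$. Then adjust the first coordinate to preserve the mass. All coordinates of $[z]_j$ are multiples of $\gamma$, and $\|z-[z]_j\|_j\le2D\gamma$. As $\xi$ ranges over $A_j$, the vector $[\phi(\xi)]_j$ takes at most $Z$ values.

### 5.2. Cells and Flows

Process the levels in the order $j=m,\dots,0$. While $A_j$ contains $d2^j$ unused entries with the same value of $[\phi(\xi)]_j$, form a *cell* of level $j$ from them. Divide each such cell into $2^j$ *bags* of $d$ letters.

After level $j$, fewer than $Zd2^j\le\Lambda2^{j-1}$ entries of $A_j$ are unused. Before level $j$, the number of unused entries of $A_j$ is therefore between $\Lambda2^j$ and $3\Lambda2^j$. Hence each level has between $1$ and $3\Lambda$ cells. Fewer than $2\Lambda$ letters remain at the end, and we call them *loose*.

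Number the cells $1,\dots,\nu$ in order of creation. Let cell $s$ have level $j_s$, have $N_s=2^{j_s}$ bags, and have mean bag charge $\bar z_s$. Put $\rho_s=N_{s-1}/N_s\in\{1,2\}$ for $s>1$, and $\rho_1=0$. We round the means, carrying each error to the next cell:
$$e_0=0,\qquad \hat z_s=[\bar z_s+\rho_se_{s-1}]_{j_s},\qquad e_s=\bar z_s+\rho_se_{s-1}-\hat z_s .$$
For the last cell we omit the rounding, so $e_\nu=0$. In every case, $\|e_s\|_{j_s}\le2D\gamma$.

Within cell $s$, the bag charges $z_c$ satisfy $\|z_c-\bar z_s\|_{j_s}\le4dD\gamma$. We now use the Steinitz lemma [Grinberg and Sevast'yanov 1980]. It states that vectors of norm at most 1 with sum zero, in a normed space of dimension at most $D$, can be ordered so that all partial sums have norm at most $D$. Its proof is a polynomial-time algorithm. Order the bags of each cell by applying it to the vectors $z_c-\bar z_s$.

Define a directed graph on the bags, with a *flow* on each edge:

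- Each bag points to the next bag in its cell. The edge leaving the $i$th bag carries the sum of $z_c-\bar z_s$ over the first $i$ bags.
- For $s<\nu$, the $i$th bag of cell $s$ points to bag $\lceil i/\rho_{s+1}\rceil$ of cell $s+1$. This edge carries $e_s$.

The graph has degree at most 5 and depends only on the number of cells at each level. The level of an edge is the level of its tail. Every flow has mass zero, and each bag $c$ of cell $s$ satisfies
$$z_c=\hat z_s+(\text{flow out of }c)-(\text{flow into }c). \tag{5}$$

At level $j$, every flow $F$ has $\|F\|_j\le4dD^2\gamma$. Every letter $\xi$ of a level-$j$ cell $s$ has $\|\phi(\xi)-\hat z_s/d\|_j\le10D\gamma$. With $\kappa=20dD^3$, (4) gives
$$|F|_{\beta_j}\le\kappa\gamma,\qquad|\phi(\xi)-\hat z_s/d|_{\beta_j}\le\kappa\gamma. \tag{6}$$

We can now define the output in Theorem 3.2.

- The ordering $a$ lists the bags in order, followed by the loose letters.
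- The type $T$ records the frames $\beta_j$, the number of cells at each level, the vectors $\hat z_s$, and the loose letters.
- The table $u$ records the tuple in each bag and the flow on each edge.

### 5.3. Counting Types

**Lemma 5.1.** *At most $(nB)^{\mathrm{poly}(\Gamma)}$ types occur, and at most $(nB\Gamma)^{O(1)}$ values occur in the tables.*

*Proof.* We first show that there are only $(nB)^{O(1)}$ sequences of frames. The spans of the frames decrease with $j$. Specify $\beta_0$ outright, and also each $\beta_j$ at which the span drops, together with its index. This involves at most $D$ frames and $(nB)^{O(1)}$ choices.

For any other $j$, let $Y_j$ be the matrix of $\phi(\beta_j)$ in the basis $\phi(\beta_{j-1})$. By (4), its columns have $\ell_1$ norm at most $4D$. Define the nonnegative integer
$$v_j=\Big\lfloor\log_2\frac{(4D)^D}{|\det Y_j|}\Big\rfloor .$$
Here $|\det Y_j|$ is the ratio of the volumes spanned by the two frames. These volumes lie between $1$ and $B^{O(1)}$, since their squares are positive integer Gram determinants. Telescoping over each stretch of constant span gives $\sum_jv_j=O(\log nB)$. As $m\le\log_2n$, there are $(nB)^{O(1)}$ sequences $(v_j)$.

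The entries of $Y_j^{-1}$ are $O(2^{v_j})$. Thus two candidates for $Y_j$ define similar frames if their entries differ by at most a small constant times $2^{-v_j}$. Given $\beta_{j-1}$ and $v_j$, there are therefore $2^{O(v_j+1)}$ choices for $\beta_j$. The product over $j$ is $(nB)^{O(1)}$.

Given the frames, each $\hat z_s$ with $s<\nu$ has coordinates that are bounded multiples of $\gamma$, so it has $\Gamma^{O(1)}$ possible values. There are at most $3\Lambda(m+1)$ cells. The cell counts and these vectors therefore contribute $n^{O(\Lambda\log\Gamma)}$ choices. The loose letters contribute $B^{O(\Lambda)}$.

Finally, $N_se_s\in\Gam{}^{-1}\mathbb Z^D$ by induction, where $\Gam{}=\Gamma$. Hence $\hat z_\nu$ and all flows lie in $(\Gamma2^m)^{-1}\mathbb Z^D$. Their entries are $O(B^d)$, so they have $(nB\Gamma)^{O(1)}$ possible values. A bag has $B^{rd}$ possible contents. ∎

### 5.4. States

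Fix a type. Its *variables* are its bags and edges. A *state* $w$ assigns to each edge a vector of mass zero satisfying (6). It assigns to each bag either the symbol $*$ or a $d$-tuple of letters satisfying (6). There are no constraints between different variables. The values $0$ and $*$ are the *defaults*. The table of any multiset of this type is a state.

Let $z_c(w)$ be the right side of (5), computed with the flows in $w$. Define
$$\ell_c(w)=\begin{cases}\delta_{w_c}&\text{if $w_c$ is a tuple of charge $z_c(w)$},\\ V_{z_c(w)}&\text{otherwise.}\end{cases}$$
In both cases, $\ell_c(w)$ has charge $z_c(w)$. For a polynomial $q$ of degree at most $d$, let
$$\Psi_q(w)=\Big(\bigotimes_c\ell_c(w)\otimes\delta_{\mathrm{loose}}\Big)(q).$$

The function $\Psi_q$ depends only on $q$ and the type, and $\Psi_q(u)=q(a)$. A monomial meets at most $d$ bags, and each $\ell_c$ depends on at most six variables. Thus $\Psi_q$ is a sum of functions of at most $6d$ variables.

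**Lemma 5.2.** *Fix a multiset with table $u$. For every state $w$ of its type and every bag $c$ of level $j$, the functional $\ell_c(w)$ is $(O(\gamma),A_j)$-close to $\delta_{u_c}$.*

*Proof.* Let $\xi$ be any tuple allowed at $c$. By (4) and (6), $\|\phi(\xi_i)-\phi(u_{c,i})\|_j=O(\gamma)$. So $\delta_{\xi_i}$ and $\delta_{u_{c,i}}$ are $(O(\gamma),A_j)$-close. Expanding the tensor product gives the same conclusion for $\delta_\xi$ and $\delta_{u_c}$.

This covers the first case in the definition of $\ell_c$. By Lemma 4.3(2), it also covers $V_{z_c(u)}$. The edges at $c$ have level $j$ or $j+1$, so $\|z_c(w)-z_c(u)\|_j=O(\gamma)$. Lemma 4.3(3) completes the proof. ∎

## 6. ROUNDING AND RANDOM PERMUTATIONS

### 6.1. Simulating a Local Change

The next lemma explains why we conserve charge. Its proof reduces a polynomial modulo power sums, in the spirit of harmonic representations on the slice [Filmus and Mossel 2019]. The batches make its constants independent of the sizes of the letters.

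**Lemma 6.1.** *Let $I$ be a set of $O(1)$ slots. Let $J$ consist of $I$ and the slots of $d(d+1)/2$ batches disjoint from $I$. Let $A$ be a set of letters listed after these batches, with $a_I\in A^I$.*

*Suppose $\ell$ has the charge of $a_I$ and is $(\eta,A)$-close to $\delta_{a_I}$. Then there is $\omega:S_J\to\mathbb R$, with $\sum\omega=0$ and $\sum|\omega|=O(\eta)$, such that*
$$(\ell\otimes\delta_{a_{J\setminus I}})(q)=q(a)+\sum_{\rho\in S_J}\omega(\rho)\,q(a_\rho)$$
*for every $q$ of degree at most $d$ in the slots $J$.*

*Proof.* Let $\Delta(q)$ be the left side minus $q(a)$. By linear programming duality, it suffices to show that $|\Delta(q)|=O(\eta)$ whenever $|q(a_\rho)|\le1$ for all $\rho\in S_J$. Taking $q=1$ then gives $\sum\omega=0$.

Say that $q$ has *order at most $h$* if each monomial involves at most $h$ slots. We prove the bound by induction on $h$, using only $h(h+1)/2$ batches. For $h=0$, the polynomial is constant and $\Delta(q)=0$.

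For $h\ge1$, take the $h$ earliest of the batches, and choose a slot $j_l$ in the $l$th of them. Let $J'$ be $J$ with the slots of these $h$ batches removed. Let $A'$ consist of $A$ and the letters of the remaining batches.

Fix $o\in A$, and expand $q$ in the variables $y_i-o$. Write the part that involves exactly $h$ slots as
$$\sum_i c_i(y_{i_1},\dots,y_{i_h}).$$
Here $i$ ranges over tuples of distinct slots of $J$, and the contribution of each set of slots is divided equally among its $h!$ orderings. Each polynomial $c_i$ vanishes if any argument is $o$.

For a tuple $i$ in $J'$ and $U\subseteq[h]$, let $i^U$ replace $i_l$ by $j_l$ for every $l\in U$. Define
$$c_i^*=\sum_{U\subseteq[h]}(-1)^{|U|}c_{i^U},\qquad q^*=\sum_{i\text{ in }J'}c_i^*(y_{i_1},\dots,y_{i_h}).$$

*The polynomial $q^*$ is bounded on $(A')^{J'}$.* Take two letters $t_l,t_l'$ from the $l$th batch and move them to the slots $i_l,j_l$, for each $l$. Form the alternating sum of $q$ over the $2^h$ ways of swapping these pairs. Only monomials that meet every pair survive, so
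$$h!\,\Big|\bigotimes_l(\delta_{t_l}-\delta_{t'_l})(c_i^*)\Big|\le2^h .$$
This also holds trivially if some $t_l=t'_l$. For $\xi\in(A')^h$, we have $c_i^*(\xi)=\bigotimes_l(\delta_{\xi_l}-\delta_o)(c_i^*)$. Applying (3) in each argument gives $|c_i^*(\xi)|\le(4D)^h$. Hence $|q^*|=O(1)$ on $(A')^{J'}$.

*The remainder reduces to lower order.* Let $q'$ be $q$ with the $h$ chosen batches fixed at their values in $a$. Up to terms of order less than $h$, the difference $q'-q^*$ is a signed sum, over $U\ne\emptyset$, of
$$\sum_{i\text{ in }J'}c_{i^U}(y_{i_1},\dots,y_{i_h}).$$
For $l\in U$, the polynomial $c_{i^U}$ does not depend on the index $i_l$. Extend the sum over $i_l$ to all of $J'$. The added terms have order less than $h$. The extended sum consists of terms $g\sum_{i\in J'}y_i^\alpha$, where $g$ has order less than $h$ and $\deg g+|\alpha|\le d$. Therefore
$$q'=q^*+q''+\sum_\alpha g_\alpha\sum_{i\in J'}(y_i^\alpha-a_i^\alpha),$$
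where $\deg g_\alpha+|\alpha|\le d$, and $q''$ has degree at most $d$ and order less than $h$.

The last term vanishes at $a_\rho$ for every $\rho\in S_{J'}$, so $|q''|=O(1)$ at these points. By the charge assumption, $\Delta$ also vanishes on the last term. Closeness gives $|\Delta(q^*)|=O(\eta)$, and induction gives $|\Delta(q'')|=O(\eta)$. Since $\Delta(q)=\Delta(q')$, the bound follows. ∎

### 6.2. Perturbations on Product Spaces

Let $G=\prod_bG_b$ be a product of groups of order $O(1)$. Let $g:G\to\mathbb R\setminus\{0\}$ have degree at most $d$, and let $0<\zeta\le1/2$. We need a form of the regularity lemma of Diakonikolas, Servedio, Tan, and Wan [2014] and Harsha et al. [2014].

**Lemma 6.2.** *There are $\theta=1/\mathrm{poly}(1/\zeta)$ and a decision tree of depth $\mathrm{poly}(1/\zeta)$ on the coordinates of $G$ such that*
$$\Pr_\tau\big[|g(\tau)|\le\theta\|g'\|_2\big]\le\zeta/3,$$
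*where $g'$ is the restriction of $g$ to the leaf containing $\tau$.*

*Proof.* Choose $\theta$ with $H\theta^c\le\zeta/6$. Call a restriction $g'$ *regular* if all its influences are at most $\theta\|g'\|_2^2$.

In one round, normalize the current function $g$ to have norm 1, and query every coordinate of influence greater than $\theta'=\theta^2/(32dH^2)$. There are at most $d/\theta'$ of them. The resulting restriction $g'$ has $\mathbf E\|g'\|_2^2=1$ and $\mathbf E\|g'\|_2^4\le H$. By the Paley–Zygmund inequality, $\|g'\|_2^2\ge1/2$ with probability at least $1/(4H)$.

Summing over the unqueried coordinates gives
$$\mathbf E\sum_b\mathrm{Inf}_b(g')^2\le\sum_b\mathbf E(L_bg)^4\le Hd\theta' .$$
So some influence of $g'$ exceeds $\theta/2$ with probability at most $1/(8H)$. Thus $g'$ is regular with probability at least $1/(8H)$.

Stop at a regular restriction, or after $\lceil8H\ln(6/\zeta)\rceil$ rounds. The leaf is irregular with probability at most $\zeta/6$. At regular leaves, apply Theorem 4.2(2). ∎

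An *$\eta$-perturbation* of coordinate $b$ is an operator
$$(Ng)(\tau)=\sum_{\rho\in G_b}\omega(\rho)g(\rho\tau),\qquad\sum\omega=0,\quad\sum|\omega|\le\eta .$$
It has norm at most $\eta$ on both $L^2$ and $L^\infty$, and $NE_b=E_bN=0$.

**Lemma 6.3.** *There is $L_0=\mathrm{poly}(1/\zeta)$ such that, for every $L'\ge1$, the following holds for some $\eta=1/\mathrm{poly}(L'/\zeta)$. Fix an $\eta$-perturbation $N_b$ of each coordinate. With probability at least $1-\zeta$ over $\tau$, there is a set $Q$ of at most $L_0$ coordinates such that*
$$\Big|\Big(\prod_{b\notin Q}(1+N_b')\,g\Big)(\tau)-g(\tau)\Big|\le\zeta|g(\tau)|$$
*holds simultaneously for all families of $\eta$-perturbations with $N'_b=N_b$ for all but $L'$ coordinates.*

*Proof.* Let $Q$ be the set queried by the tree of Lemma 6.2, and condition on its leaf. All coordinates below lie outside $Q$, and we take $\eta\le1/2$. Define
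$$g_W=\prod_{b\notin W}(1+N_b)\,L_Wg' .$$
This vanishes when $|W|>d$.

Each $1+N_b$ preserves every subspace in the orthogonal decomposition, and acts as the identity on those that do not involve $b$. Therefore
$$\|g_\emptyset-g'\|_2\le\big((1+\eta)^d-1\big)\|g'\|_2,\qquad\sum_W\|g_W\|_2^2=O(\|g'\|_2^2).$$
Let $m_W(\tau)$ be the maximum of $|g_W|$ over all ways of changing $\tau$ on $W$. There are $O(1)$ such ways when $|W|\le d$, so $\mathbf E\sum_Wm_W^2=O(\|g'\|_2^2)$. By Markov's inequality, with probability at least $1-2\zeta/3$,
$$|g_\emptyset(\tau)-g(\tau)|=O(\eta\zeta^{-1/2})\|g'\|_2,\qquad\max_Wm_W(\tau)=O(\zeta^{-1/2})\|g'\|_2 .$$

For a family $(N_b')$ as in the statement,
$$\prod_b(1+N'_b)\,g'=\sum_W\prod_{b\in W}(N'_b-N_b)\,g_W .$$
At most $(L'+1)^d$ terms are nonzero. Each term with $W\ne\emptyset$ has absolute value at most $2\eta\,m_W(\tau)$ at $\tau$. So the error is $O(\eta\zeta^{-1/2}(L'+1)^d)\|g'\|_2$. By Lemma 6.2, it suffices to take $\eta$ to be a small constant times $\theta\zeta^{3/2}(L'+1)^{-d}$. ∎

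### 6.3. Certificates

Write $p_\sigma(y)=p(y_\sigma)$, so that $p_\sigma(a_\rho)=p(a_{\rho\sigma})$.

**Lemma 6.4.** *There are $L,\Gamma=\mathrm{poly}(1/\epsilon)$ with the following property. Fix $p$ and a multiset. With probability at least $1-\epsilon$ over $\sigma$, there is a set $S$ of at most $L$ variables such that*
$$\mathrm{sgn}\,\Psi_{p_\sigma}(w)=\mathrm{sgn}\,p(a_\sigma)$$
*for every state $w$ that agrees with $u$ on $S$ and has at most $L$ non-default values outside $S$.*

*Proof.* We first handle changes to sparse sets of variables, and then interpolate.

*Step 1: coloring.* A bag variable *touches* that bag, and an edge variable touches its two ends. Call two variables adjacent if they touch a common bag. Each variable has at most 10 neighbors.

Greedily color the variables with at most $11^{6d}$ colors, so that distinct variables within distance $6d$ have different colors. Then split each color into $M_1=1440\,d^3D$ colors, as evenly as possible within each level. Let $M=O(1)$ be the final number of colors.

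Fix a set $U$ of at most $6d$ colors, and call the variables with these colors *active*. Any connected set of $6d+1$ variables has $6d+1$ different colors. So each connected component $b$ of active variables has at most $6d$ members.

Let $I_b$ be the set of slots in the bags touched by $b$. These sets are disjoint and have size $O(1)$. Let $j(b)$ be the lowest level of a bag touched by $b$.

*Step 2: assigning batches.* We give each component $b$ its own $d(d+1)/2$ batches. They must lie among the first $\Lambda2^{j(b)}$ list entries and avoid every bag touched by an active variable.

Level $j$ has at most $9\Lambda2^j$ variables. Since $\Lambda\ge M_1$, at most $60d\Lambda2^j/M_1$ of them are active. The number of active variables of level at most $j+1$ is therefore at most
$$n_j=240d\Lambda2^j/M_1 .$$
This bounds the number of components with $j(b)\le j$. It also shows that at most $2dn_j$ letters lie in touched bags of level at most $j$.

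The first $\Lambda2^j$ entries are loose or lie in bags of level below $j$. They contain at least $\Lambda2^j/(2D)=3d^2n_j$ complete batches. At least $d^2n_j$ of these avoid the touched bags. Greedy assignment in increasing order of $j(b)$ therefore succeeds.

Let $J_b$ consist of $I_b$ and the slots of its batches. The sets $J_b$ are disjoint, and their sizes are bounded in terms of $d$ and $r$ alone.

*Step 3: changing the active variables.* For a state $w$, let $w^U$ agree with $w$ on the active variables and with $u$ elsewhere. Bags not touched by an active variable keep their original functionals. No edge with exactly one end among the bags of $I_b$ is active, so the total charge on $I_b$ is unchanged.

By Lemma 5.2, the functional on $I_b$ is $(O(\gamma),A_{j(b)})$-close to $\delta_{a_{I_b}}$. Lemma 6.1 represents it by coefficients on $S_{J_b}$. Fix such coefficients for every assignment to the variables of $b$, taking them to be zero for the assignment given by $u$. They do not depend on $p$ or $\sigma$. Let $N_b(w)$ be the corresponding $O(\gamma)$-perturbation.

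Let $G=\prod_bS_{J_b}$, and condition on the coset $G\sigma=G\sigma_0$. Then $\sigma=\tau\sigma_0$ with $\tau$ uniform in $G$. The function $g(\tau)=p(a_{\tau\sigma_0})$ has degree at most $d$. Taking the tensor product of the identities from Lemma 6.1 gives
$$\Psi_{p_\sigma}(w^U)=\Big(\prod_b\big(1+N_b(w)\big)\,g\Big)(\tau).$$

Set $\zeta=\epsilon(2M+2)^{-6d}$, take $L_0$ from Lemma 6.3, and put $L=6d(M+1)^{6d}L_0$. None of these quantities depends on $\Gamma$. Now choose $\Gamma=\mathrm{poly}(1/\epsilon)$ so large that every $N_b(w)$ is an $\eta$-perturbation, with $\eta$ as in Lemma 6.3 for $L'=2L$.

Apply that lemma, taking $N_b$ to be the perturbation given by the all-default state. With probability at least $1-\epsilon$, its conclusion holds for all of the at most $(M+1)^{6d}$ sets $U$. For each $U$, put into $S$ all variables of the components in the resulting set $Q$. Then $|S|\le L$.

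Let $w$ be as in the statement. For each $U$, we have $N_b(w)=0$ for $b\in Q$. Also $N_b(w)=N_b$ for all but $2L$ components. Hence
$$|\Psi_{p_\sigma}(w^U)-p(a_\sigma)|\le\zeta|p(a_\sigma)|\qquad\text{for all }|U|\le6d. \tag{7}$$

*Step 4: interpolation.* For any set $U$ of colors, put $\Phi(U)=\Psi_{p_\sigma}(w^U)-p(a_\sigma)$. By Section 5.4, $\Phi$ has degree at most $6d$ in the indicator vector of $U$. Möbius inversion gives
$$\Phi([M])=\sum_{|U|\le6d}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\Phi(U').$$
There are at most $(2M+2)^{6d}$ terms. By (7), $|\Psi_{p_\sigma}(w)-p(a_\sigma)|\le\epsilon|p(a_\sigma)|$, so the signs agree. ∎

The set $S$ depends on the whole multiset. We remove this dependence by the usual argument that turns certificates into decision trees [Blum and Impagliazzo 1987].

*Proof of Theorem 3.2.* Part 1 is Lemma 5.1. For part 2, fix $p$, $T$, and $\sigma$.

A *positive certificate* is an assignment to at most $L$ variables such that $\Psi_{p_\sigma}(w)\ge0$ for every state $w$ that extends it with at most $L$ further non-default values. Define *negative certificates* in the same way, using $\Psi_{p_\sigma}(w)<0$. These notions depend only on $p$, $T$, and $\sigma$.

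A positive and a negative certificate must disagree on some variable. Otherwise their union, completed by defaults, would be a state with both signs.

The tree runs for up to $L$ rounds. In each round, it chooses a positive certificate consistent with the answers so far, if there is one, and queries its variables. At the end it outputs $1$ exactly when some positive certificate is still consistent. It makes at most $L^2$ queries.

If $u$ extends a positive certificate, the output is $1$. Suppose instead that $u$ extends a negative certificate. Each chosen positive certificate disagrees with it on a variable not yet queried. So if all $L$ rounds take place, every variable of the negative certificate is known, and no positive certificate remains consistent. In either case the output is $-1$.

By Lemma 6.4, with probability at least $1-\epsilon$, the table $u$ extends a certificate with the sign of $p(a_\sigma)$. ∎

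## 7. APPLICATIONS TO LEARNING

Given $k$ and $\epsilon$, apply Theorem 3.2 with error $\epsilon^2/(16k)$. Choose $t=\mathrm{poly}(k/\epsilon)$ so that the bound in Lemma 4.1 is at most $\epsilon^2/4$.

Our features are functions of a canonical ordering $a$ and a permutation $\sigma$. Each is the product of:

- the indicator of one type;
- at most $kR$ indicators that a given table entry has a given value;
- at most $10t$ indicators $\mathbf 1[\sigma(i)=j]$.

There are $(nB)^{\mathrm{poly}(k/\epsilon)}$ features.

**Theorem 7.1.** *For every $f\in\mathcal C_k$, there is a linear combination $P$ of these features such that, simultaneously for every canonical ordering $a$,*
$$\mathbf E_\sigma\big[(f(a_\sigma)-P(a,\sigma))^2\big]\le\epsilon^2 .$$

*Proof.* Let $g(a,\sigma)=f(a_\sigma)$. Obtain $\tilde g(a,\sigma)$ by replacing each of the $k$ PTFs with its decision tree. For each $a$, a union bound gives $\|g-\tilde g\|_2\le\epsilon/2$, where the norm is over $\sigma$.

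Let $\mathcal W$ be the span of the features that do not involve $\sigma$. For every $\sigma$, the function $\tilde g(\cdot,\sigma)$ lies in $\mathcal W$. Apply $\Pi_{10t}$ in the variable $\sigma$, and set $P=\Pi_{10t}\tilde g$. Then $P$ lies in $\mathcal W\otimes\mathrm{im}\,\Pi_{10t}$, which is the span of our features. For each $a$,
$$\|g-P\|_2\le\|g-\Pi_{10t}g\|_2+\|\Pi_{10t}(g-\tilde g)\|_2\le\epsilon. \qquad\blacksquare$$

*Proof of Theorem 3.1.* As in Wimmer's reduction, replace each example $x$ by a pair $(a,\sigma)$ with $x=a_\sigma$. Break ties between equal letters using a fresh uniformly random order on the positions. Under a permutation-invariant distribution, $\sigma$ is uniform and independent of $a$. Theorem 7.1 gives $\mathbf E|f-P|\le\epsilon$, and Theorem 2.1 applies.

The algorithm need only list the features that are nonzero on some training example. The others can be given coefficient zero. To classify future instances, fix one random order for breaking ties; this leaves the expected error unchanged. Rescaling $\epsilon$ finishes the proof. ∎

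*Proof of Theorem 3.3.* Use the same algorithm, with features of accuracy $\epsilon^2$ and regression error $\epsilon/2$. The function $P^\pi(a,\sigma)=P(a,\sigma\pi)$ is also in the span of the features.

If $x=a_\sigma$, then $f^\pi(x)=f(a_{\sigma\pi})$. For uniform $\pi$, the product $\sigma\pi$ is uniform whatever $(a,\sigma)$ is. Hence $\mathbf E_\pi\mathbf E|f^\pi-P^\pi|\le\epsilon^2$ under any distribution on $X^n$. By Markov's inequality, the inner expectation is at most $\epsilon$ for all but an $\epsilon$ fraction of $\pi$. Apply Theorem 2.1. ∎

Finally, we explain why some restriction on how a threshold reads its letters is needed.

**Proposition 7.2.** *Suppose that an algorithm that is not given the distribution agnostically learns the functions $\mathrm{sgn}(\sum_{i,j}w_{ij}\mathbf 1[x_i=j]-\theta)$ under every permutation-invariant distribution on $[n+1]^n$, in polynomial time for fixed $\epsilon$. Then halfspaces on $\{0,1\}^n$ are agnostically learnable under every distribution in polynomial time for fixed $\epsilon$.*

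*Proof.* Given $b\in\{0,1\}^n$, write the letter $j$ in position $j$ if $b_j=1$, and the letter $n+1$ otherwise. Shuffle the result uniformly to obtain $x$. Its distribution is permutation invariant, and $b_j=\sum_i\mathbf 1[x_i=j]$. So every halfspace in $b$ becomes a function of the stated form. Apply the same conversion to training and test instances. ∎

Daniely [2016] rules out the conclusion of Proposition 7.2 under an assumption on the hardness of refuting random XOR formulas.
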